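# A sharp prophet inequality for regulation of DC networks with stochastic load demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Direct Current (DC) networks with unconstrained inputs whose impedance (Z), current (I) and power (P) loads never stop fluctuating. The loads are stationary and ergodic up to a vanishing transient, with bounded Z and P components, an I component of finite variance, and a P component that is current-limited at low voltage. Their scaled incremental conductance is at least $-\nu$, where $\nu$ may be positive but is smaller than the algebraic connectivity of the lines. We prove that a linear distributed controller with scheduled gains, which knows nothing about the lines and loads except $\nu$, achieves current sharing and average voltage regulation in time average, almost surely and from every initial state. The resulting variance of currents and voltages, the latter weighted by $\alpha^2$, is at most
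$$\gamma=1+\frac{\alpha^2}{\big(\sqrt{\alpha^2+\nu^2}-\nu\big)^2}$$
times that of any policy meeting the same goals, even one that knows the whole future demand. For passive loads, $\gamma\le2$. The factor is sharp for this load class: on every such network whose capacitors are proportional to the generation capacities, no causal controller can guarantee a smaller one.

## 1. INTRODUCTION

The Distributed Generation Units (DGUs) of a DC network are expected to divide the demand according to their capacities while holding a weighted average of the voltages at its reference. For constant loads, these and related objectives are achieved by consensus-based controllers (see for instance Tucci et al. (2018); De Persis et al. (2018); Trip et al. (2019)). Recent designs add voltage containment (Skaga et al. (2026)) or dissipativity-based co-design for nonlinear loads (Najafirad and Welikala (2026)).

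If the demand keeps changing at random, the network has no equilibrium to converge to. One must then ask whether the objectives still hold on average, and how far the remaining fluctuations are from the smallest possible. The second question determines how much can be gained from load models, central coordination and forecasts.

### 1.1 Motivation and contributions

In Silani et al. (2020), the ZIP components are described by stochastic differential equations, and the controller of Trip et al. (2019) is analyzed by stochastic passivity in a region where the Z load dominates the P load. Those equations define geometric Brownian motions that tend to zero almost surely, so the demand is asymptotically constant. In Ferguson et al. (2021), local input-to-state stability of DC networks is established. In Silani et al. (2022), loads generated by exosystems are rejected by output regulation. In Andreasson et al. (2017), the $\mathcal H_2$ norms of several given controllers are computed for a linear network.

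Comparison with a clairvoyant policy is the subject of competitive control. For known linear systems, optimal centralized designs are obtained in Goel and Hassibi (2021) and Sabag et al. (2022). The latter also shows that the linear-quadratic gain is optimal for scalar systems, and our gain and constant are the continuous-time counterparts of that scalar result. In Pates (2022), optimal controllers are found in closed form for classes of linear passive networks. For linear passive systems, the factor 2 corresponds to the familiar value $1/\sqrt2$ of the stability margin of Glover and McFarlane (1989). These guarantees do not cover unknown nonlinear loads or exact sharing constraints. The name *prophet inequality* comes from optimal stopping (Krengel and Sucheston (1978)).

Under Assumptions 1 and 2 below, and with P loads that are current-limited at low voltage, this paper proves the following.

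(i) A linear distributed controller achieves both objectives in time average, globally and almost surely. The loads need not be passive, Markov or mixing (Theorem 1).

(ii) With scheduled gains, its fluctuation cost is at most $\gamma$ times the clairvoyant optimum under the same objectives. With constant gains, the factor can be brought arbitrarily close to $\gamma$ (Theorem 2).

(iii) On every network, an explicit lower bound on this factor holds for all causal controllers, including centralized nonlinear ones that know the law of the demand. It equals $\gamma$ when capacitors are proportional to capacities (Theorem 3). For $\nu>0$, the extremal loads have a negative conductance, or are approached by P loads with a cut-off close to the reference voltage.

### 1.2 Outline

Section 2 describes the model and Section 3 states the control problem. Section 4 contains the passivity properties, the closed-loop analysis and the lower bound. Section 5 evaluates the bounds on an example, and Section 6 concludes.

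### 1.3 Notation

The vector of ones is $\mathbb 1$, the identity matrix is $\mathbb I$, and $|\cdot|$ is the Euclidean norm. For a signal $x$ we write
$$\langle x\rangle_T=\frac1T\int_0^Tx\,dt,\qquad \operatorname{Var}_T(x)=\big\langle|x-\langle x\rangle_T|^2\big\rangle_T ,$$
and we often drop the subscript of $\langle\cdot\rangle_T$. Load paths are right-continuous with left limits, and differential equations hold almost everywhere. The letter $c$ denotes positive constants that may change from line to line. They depend only on the fixed network and design parameters and on the bounds on the Z and P loads, and not on the gain $\varepsilon$ introduced later.

## 2. DC NETWORK MODEL

We use the network of Silani et al. (2020). It is a connected graph with $n\ge2$ nodes, $m$ lines and incidence matrix $\mathcal A\in\mathbb R^{n\times m}$.

**DGU model:** DGU $i$ applies a voltage $u_i$ to a filter with inductance $L_{gi}>0$ and capacitance $C_{gi}>0$. Its generated current is $I_{gi}$, its voltage is $V_i$, and its voltage reference is $V_i^*$. Its capacity is proportional to $1/q_i$, where $q_i>0$. We set $Q=\operatorname{diag}(q_i)$.

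**Load model:** With $\ell=(G_l,I_l,P_l)\in\mathbb R^{3n}$, load $i$ draws the current
$$h_i(\ell,V_i)=G_{li}V_i+I_{li}+\frac{P_{li}}{\max\{V_i,V_c\}},\tag{1}$$
where $0<V_c<\min_iV_i^*$. For $V_i\ge V_c$ this is the usual ZIP load. Below the cut-off $V_c$, the P component is current-limited (see Strehle et al. (2020) for a similar two-tier model).

**Line model:** The line currents are collected in $I\in\mathbb R^m$. The resistances and inductances form the positive diagonal matrices $R$ and $L$.

The overall network is
$$\begin{aligned}L_g\dot I_g&=-V+u,\\ C_g\dot V&=I_g+\mathcal AI-h(\ell(t),V),\\ L\dot I&=-\mathcal A^\top V-RI.\end{aligned}\tag{2}$$

**Assumption 1 (Stochastic loads).** The load is $\ell=\ell^\circ+\hat\ell$, where $\hat\ell(t)\to0$ almost surely and $(\ell^\circ(t))_{t\in\mathbb R}$ is stationary and ergodic. The processes $G_l^\circ$ and $P_l^\circ\ge0$ are bounded by a deterministic constant, and $\mathbb E|I_l^\circ|^2<\infty$. For a known $\nu\in\mathbb R$,
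$$q_i\big(P^\circ_{li}/V_c^2-G^\circ_{li}\big)\le\nu\qquad\text{for all } i \text{ and } t.\tag{3}$$

Correlations across nodes and across time are otherwise unrestricted. The load processes of Silani et al. (2020) are the case of constant $\ell^\circ$. The case $\nu\le0$ describes incrementally passive loads.

## 3. PROBLEM FORMULATION

We impose the two usual goals on time averages.

**Goal 1 (Current sharing in the mean).** For all $i,j$, $\ \langle q_iI_{gi}-q_jI_{gj}\rangle_T\to0$ as $T\to\infty$.

**Goal 2 (Average voltage regulation in the mean).** $\langle\mathbb 1^\top Q^{-1}(V-V^*)\rangle_T\to0$ as $T\to\infty$.

The fluctuations around these averages are measured with the same capacity weights. For a design parameter $\alpha>0$, let
$$J_T=\sum_{i=1}^nq_i^{-1}\Big(\operatorname{Var}_T(q_iI_{gi})+\alpha^2\operatorname{Var}_T(V_i)\Big).\tag{4}$$

**Definition 1 (Prophet cost).** Fix a load path. A solution of (2) on $[0,\infty)$, with any initial state and any locally integrable input, is *admissible* if it meets Goals 1 and 2. The prophet cost $J^\star$ is the infimum of $\liminf_{T\to\infty}J_T$ over all admissible solutions.

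**Definition 2 (Causal control).** Let $\mathcal F_t$ be generated by the load up to time $t$ and by an independent random seed. A control is *causal* if the initial state is $\mathcal F_0$-measurable and $u$ is progressively measurable.

A causal control may thus use the model, the law of the load, and all past and present measurements. The prophet also knows the future.

Let $\lambda_2>0$ be the second smallest eigenvalue of $Y=Q^{1/2}\mathcal AR^{-1}\mathcal A^\top Q^{1/2}$.

**Assumption 2 (Connectivity).** $\nu<\lambda_2$.

This is automatic for passive loads, and Remark 1 shows that it cannot be dropped. Finally, define
$$\beta=\sqrt{\alpha^2+\nu^2},\qquad k=\nu+\beta,\qquad\gamma=1+\frac{k^2}{\alpha^2}=1+\frac{\alpha^2}{(\beta-\nu)^2}.\tag{5}$$
Then $k>\max\{\nu,0\}$ and $k^2-2\nu k=\alpha^2$.

## 4. PASSIVITY AND THE PROPHET INEQUALITY

We work in the scaled variables
$$v=Q^{-1/2}V,\quad v^*=Q^{-1/2}V^*,\quad y=Q^{1/2}I_g,\quad x=(v,I),$$
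with $C=QC_g$ and $B=Q^{1/2}\mathcal A$. The last two equations of (2) become
$$C\dot v=y+BI-f(t,v)-\varrho,\qquad L\dot I=-B^\top v-RI,\tag{6}$$
where $f=Q^{1/2}h(\ell^\circ,V)$ and $\varrho=Q^{1/2}h(\hat\ell,V)$. By Assumption 1, there is $\bar g>0$ such that all difference quotients of $f_i(t,\cdot)$ lie in $[-\nu,\bar g-\nu]$. Moreover,
$$|\varrho|\le c\big(|\hat I_l|+|\hat P_l|+|\hat G_l||v|\big).$$

Let $\mathbf e$ be the unit vector along $Q^{-1/2}\mathbb 1$, and let the subscript $\perp$ denote the component orthogonal to $\mathbf e$. Then $B^\top\mathbf e=0$ and $Y=BR^{-1}B^\top$. The goals read $\langle y\rangle_\perp\to0$ and $\mathbf e^\top\langle v-v^*\rangle\to0$, and
$$J_T=\operatorname{Var}_T(y)+\alpha^2\operatorname{Var}_T(v).$$

### 4.1 Open-loop properties

A tilde denotes the difference between two solutions driven by the same load path.

**Lemma 1 (Incremental passivity with shortage $\nu$).** *Let Assumption 1 hold and let $S=\frac12\tilde v^\top C\tilde v+\frac12\tilde I^\top L\tilde I$. For two solutions of (6) with $\varrho=0$, set $p=f(t,v)-f(t,v')+\nu\tilde v$. Then*
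$$\dot S=\tilde v^\top\tilde y+\nu|\tilde v|^2-\tilde I^\top R\tilde I-p^\top\tilde v,\qquad p^\top\tilde v\ge|p|^2/\bar g.\tag{7}$$

*Proof.* The terms containing $B$ cancel in $\dot S$, and $p_i=g_i\tilde v_i$ for some $g_i\in[0,\bar g]$. ∎

The next identity converts the supply rate in (7) into a comparison of costs. For $\nu=0$ it is a form of the scattering transformation of Minty (1962).

**Lemma 2 (Cost identity).** *For $a,a',b'\in\mathbb R^n$, let $\tilde a=a-a'$ and $\tilde b=-ka-b'$. Then*
$$|b'|^2+\alpha^2|a'|^2=\alpha^2|a|^2+\Big|b'+\frac{\alpha^2}{k}\tilde a\Big|^2+\frac{2\alpha^2}{k}\big(\tilde a^\top\tilde b+\nu|\tilde a|^2\big).\tag{8}$$

*Proof.* On the right, the terms in $\tilde a^\top b'$ cancel, and the coefficient of $|\tilde a|^2$ is $(\alpha^2/k)(\alpha^2/k+2\nu)=\alpha^2$. What remains is $|b'|^2+\alpha^2|a-\tilde a|^2$. ∎

**Remark 1 (Need for Assumption 2).** Suppose $\lambda_2\le\nu$, and let $\mathbf e_2$ be a unit eigenvector of $Y$ for $\lambda_2$. The constant load $f(v)=-\lambda_2v+\mathbf e_2$ satisfies Assumption 1, and (6) gives
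$$\tfrac{d}{dt}\,\mathbf e_2^\top(Cv+BR^{-1}LI)=\mathbf e_2^\top y-1.$$
Hence Goal 1 forces the state to grow at least linearly, whatever the control.

### 4.2 Controller and stationary regime

To use (8), the current fluctuation should be $-k$ times the voltage fluctuation, while the means satisfy the goals. Since the loads are nonlinear, the right set-points depend on the unknown law of the demand. They are found by the controller
$$\begin{aligned}V_i^r&=V_i^*+q_i\textstyle\sum_j\rho_{ij}(\xi_i-\xi_j),\\ \dot\xi_i&=-\varepsilon\textstyle\sum_j\rho_{ij}(q_iI_{gi}-q_jI_{gj}),\\ \dot\eta_i&=-\varepsilon(V_i-V_i^r),\\ u_i&=V_i-\varepsilon^{-1}\Big(I_{gi}-q_i^{-1}\big(\eta_i-k(V_i-V_i^r)\big)\Big).\end{aligned}\tag{9}$$
Here $\rho_{ij}$ are the weights of a connected undirected communication graph with Laplacian $\mathcal L^{com}$. The first two equations are the consensus layer of Trip et al. (2019). The others form a PI voltage loop around a proportional current loop. The gain $\varepsilon>0$ is either *constant* or *scheduled* as $\varepsilon(t)=1/(1+t)$.

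Let $N=Q^{1/2}\mathcal L^{com}$, so that $\ker N^\top=\operatorname{span}\mathbf e$. The component of $\xi$ along $\mathbb 1$ is constant and has no effect, so we take it to be zero. With $\omega=Q^{-1/2}\eta$, the controller state is $\theta=(\xi,\omega)\in\Theta:=\mathbb 1^\perp\times\mathbb R^n$. Define the affine maps
$$y^r(x,\theta)=\omega-k(v-v^*-N\xi),\qquad F(x,\theta)=\big(-N^\top y^r,\;-(v-v^*-N\xi)\big).$$
With $z=y-y^r$, the controller gives
$$\dot\theta=\varepsilon\big(F(x,\theta)-(N^\top z,0)\big),\qquad L_g\dot y=-z/\varepsilon.\tag{10}$$

We call (6) with $\varrho=0$, $y=y^r$ and constant $\theta$ the *frozen system*. The difference of two frozen solutions obeys $\dot{\tilde x}=\Phi(\tilde x,p,\tilde\theta)$, where $\Phi$ is the linear map
$$\Phi=\Big(C^{-1}\big(\tilde\omega-k(\tilde v-N\tilde\xi)+B\tilde I+\nu\tilde v-p\big),\;-L^{-1}\big(B^\top\tilde v+R\tilde I\big)\Big).$$
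Let $F_0$ be the linear part of $F$. For $\nu>0$ the energy $S$ needs a correction to serve as a storage function.

**Lemma 3 (Strict storage function).** *Let Assumptions 1 and 2 hold. There are a matrix $M$ and $c_0>0$ such that $U=S+(M\tilde\theta)^\top\tilde x$ satisfies*
$$\nabla_{\tilde x}U^\top\Phi(\tilde x,p,\tilde\theta)+\tilde\theta^\top F_0(\tilde x,\tilde\theta)\le-c_0\big(|\tilde x|^2+|\tilde\theta|^2\big)\tag{11}$$
*whenever $\tilde\theta\in\Theta$ and $p^\top\tilde v\ge|p|^2/\bar g$.*

*Proof.* Put $\chi=(\tilde x,p)$. Since $\tilde v^\top\tilde y^r+\tilde\theta^\top F_0=-k|\tilde v-N\tilde\xi|^2$, we have
$$\nabla S^\top\Phi+\tilde\theta^\top F_0\le\mathcal Q(\chi,\tilde\theta):=-k|\tilde v-N\tilde\xi|^2+\nu|\tilde v|^2-\tilde I^\top R\tilde I-|p|^2/\bar g .$$

We first show that $\mathcal Q$ is negative definite on $\ker\Phi$. There, $\tilde I^\top R\tilde I=\tilde v^\top Y\tilde v$. Since $N\tilde\xi\perp\mathbf e$,
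$$-\mathcal Q\ge(k-\nu)(\mathbf e^\top\tilde v)^2+(\lambda_2-\nu)|\tilde v_\perp|^2+k|\tilde v_\perp-N\tilde\xi|^2+|p|^2/\bar g .$$
If the right side vanishes, then $\tilde v$, $\tilde\xi$ and $p$ vanish, and $\Phi=0$ gives $\tilde I=0$ and $\tilde\omega=0$.

Next, $\mathcal Q(\cdot,0)$ is negative definite because $k>\nu$, and $\Phi(\cdot,0)$ is onto, as one sees by varying $\tilde I$ and $p$. Therefore $\mathcal Q(\cdot,\tilde\theta)$ has a unique maximizer $\chi_*$ subject to $\Phi(\chi,\tilde\theta)=0$, with a unique Lagrange multiplier. Both are linear in $\tilde\theta$. Write the multiplier as $M\tilde\theta$. Expanding the Lagrangian around its critical point gives
$$\mathcal Q(\chi,\tilde\theta)+(M\tilde\theta)^\top\Phi(\chi,\tilde\theta)=\mathcal Q(\chi_*,\tilde\theta)+\mathcal Q(\chi-\chi_*,0).$$
The right side is a negative definite form in $(\chi,\tilde\theta)$, which proves (11). ∎

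The equilibrium is now replaced by a stationary solution, obtained by the standard pull-back construction (see for instance Caraballo et al. (2004)).

**Lemma 4 (Stationary regime).** *Let Assumptions 1 and 2 hold. There are a deterministic $\theta^\circ\in\Theta$ and a square-integrable solution $x^\circ$ of the corresponding frozen system, jointly stationary and ergodic with $\ell^\circ$, such that $\mathbb EF(x^\circ,\theta^\circ)=0$. With $y^\circ=y^r(x^\circ,\theta^\circ)$,*
$$(\mathbb Ey^\circ)_\perp=0,\qquad\mathbf e^\top(\mathbb Ev^\circ-v^*)=0,\qquad y^\circ-\mathbb Ey^\circ=-k(v^\circ-\mathbb Ev^\circ).\tag{12}$$

*Proof.* Write the frozen system as $\dot x=\mathcal G(t,x,\theta)$. By (7) and $k>\nu$, it contracts in the norm $\|\cdot\|_S=\sqrt{2S}$ at a deterministic rate $\lambda>0$. Let $x_s$ be its solution with $x_s(s)=0$. For $s'<s\le t$,
$$\|x_s(t)\|_S\le\int_s^te^{-\lambda(t-\tau)}\|\mathcal G(\tau,0,\theta)\|_S\,d\tau,$$
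$$\|x_{s'}(t)-x_s(t)\|_S\le\int_{s'}^se^{-\lambda(t-\tau)}\|\mathcal G(\tau,0,\theta)\|_S\,d\tau .$$
The corresponding integral over $(-\infty,t]$ has a finite second moment. Hence, as $s\to-\infty$, $x_s$ converges locally uniformly to a square-integrable solution $x^\theta$. Since $x^\theta(t)$ is a fixed measurable function of $\ell^\circ(t+\cdot)$, it is jointly stationary and ergodic with $\ell^\circ$. Contraction also gives $|x^\theta-x^{\theta'}|\le c|\theta-\theta'|$.

Thus $\bar F(\theta)=\mathbb EF(x^\theta,\theta)$ is a Lipschitz map of $\Theta$ into itself. Apply (11) to $x^\theta-x^{\theta'}$, integrate over $[0,1]$ and take expectations. The contribution of $U$ vanishes by stationarity, so
$$(\theta-\theta')^\top\big(\bar F(\theta)-\bar F(\theta')\big)\le-c_0|\theta-\theta'|^2 .$$
For small $s>0$, the map $\theta\mapsto\theta+s\bar F(\theta)$ is therefore a contraction, and $\bar F$ has a unique zero $\theta^\circ$. Set $x^\circ=x^{\theta^\circ}$. Then (12) follows from the definitions of $F$ and $y^r$. ∎

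The cost of this regime is
$$J^\circ=(k^2+\alpha^2)\,\mathbb E|v^\circ-\mathbb Ev^\circ|^2=\gamma\alpha^2\,\mathbb E|v^\circ-\mathbb Ev^\circ|^2.$$
Note also that $\dot x^\circ$ is stationary, ergodic, square-integrable and centered. By the ergodic theorem, $x^\circ(T)/T\to0$ almost surely.

### 4.3 Clairvoyant solutions

A prophet may operate around different means, and its time averages need not converge. The two goals make the differences of mean voltages and of mean currents asymptotically orthogonal. The line losses then compensate for the lack of passivity in the means.

**Lemma 5 (Bound on the prophet).** *Let Assumptions 1 and 2 hold. Almost surely, the following is true for every admissible solution $(y',x')$ and every sequence $T\to\infty$ along which its cost $J_T'$ is bounded. The averages $\langle v'\rangle$ and $\langle y'\rangle$ are bounded, $x'(T)/T\to0$, and $\liminf J_T'\ge J^\circ/\gamma$. In particular, $J^\circ\le\gamma J^\star$.*

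*Proof.* Fix a load path on which $\hat\ell\to0$, $x^\circ(T)/T\to0$, and the first two time moments of $x^\circ$ converge to their expectations. Let $\tilde x=x^\circ-x'$, $\tilde y=y^\circ-y'$ and
$$X^2=1+|\langle\tilde v\rangle|^2+S(T)/T .$$
All estimates below are along the given sequence.

The variances are bounded, so $\langle|\tilde v|^2\rangle$ and $\langle|v'|^2\rangle$ are $O(X^2)$. Since $\hat\ell\to0$, it follows that $\langle|\varrho'|^2\rangle=o(X^2)$. Moreover, $|\tilde x(T)-\tilde x(0)|/T=o(X)$. Averaging the difference of the two copies of (6) gives
$$R\langle\tilde I\rangle=-B^\top\langle\tilde v\rangle+o(X),\qquad\langle\tilde y\rangle=O(X).$$
By admissibility and (12), $\mathbf e^\top\langle\tilde v\rangle\to0$ and $\langle\tilde y\rangle_\perp\to0$. Together with Jensen's inequality, this yields
$$\langle\tilde v\rangle^\top\langle\tilde y\rangle=o(X),\qquad\langle\tilde I^\top R\tilde I\rangle\ge\lambda_2|\langle\tilde v\rangle|^2-o(X^2).$$

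Consider the centered supply
$$D_T=\langle\tilde v^\top\tilde y\rangle-\langle\tilde v\rangle^\top\langle\tilde y\rangle+\nu\operatorname{Var}_T(\tilde v).$$
Lemma 1 applies with the input $y'-\varrho'$ in place of $y'$. Averaging (7) and inserting the estimates above, we obtain
$$D_T\ge(\lambda_2-\nu)|\langle\tilde v\rangle|^2+S(T)/T-o(X^2).\tag{13}$$
By the Cauchy–Schwarz inequality, $D_T$ is bounded. Hence (13) implies first $X=O(1)$, and then $\liminf D_T\ge0$. The bound on $X$ proves the first two claims.

Finally, apply (8) with $a=v^\circ-\langle v^\circ\rangle$, $a'=v'-\langle v'\rangle$ and $b'=y'-\langle y'\rangle$. By (12), $-ka=y^\circ-\langle y^\circ\rangle$. Averaging gives
$$J_T'\ge\alpha^2\operatorname{Var}_T(v^\circ)+\frac{2\alpha^2}{k}D_T,\tag{14}$$
and the first term tends to $J^\circ/\gamma$. ∎

### 4.4 Closed-loop analysis

The closed-loop vector field is globally Lipschitz in the state on bounded time intervals, so solutions exist for all $t\ge0$.

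**Theorem 1 (Global almost sure regulation).** *Let Assumptions 1 and 2 hold. There is $\varepsilon_0>0$ with the following property. Let the gain be scheduled, or constant with $\varepsilon\le\varepsilon_0$. Then, almost surely and for every initial state, the solution of (2), (9) meets Goals 1 and 2, and*
$$\limsup_{T\to\infty}\big\langle|v-v^\circ|^2+|y-y^\circ|^2\big\rangle_T\le c\,r^2.\tag{15}$$
*Here $r=0$ for the scheduled gain. For a constant gain, $r=r(\varepsilon)$ is deterministic and tends to zero with $\varepsilon$. If both $\varepsilon$ and $\ell^\circ$ are constant, the state converges to an equilibrium with exact current sharing and average voltage regulation.*

*Proof.* The process $\phi=F(x^\circ,\theta^\circ)$ is stationary, ergodic, square-integrable and centered. As is customary in stochastic approximation (Kushner and Yin (2003)), we remove it by a change of variables. Let
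$$\dot\zeta=\varepsilon(\phi-\zeta),\quad\zeta(0)=0,\qquad\tilde x=x-x^\circ,\qquad\tilde\theta=\theta-\theta^\circ-\zeta .$$
Put $Z=|(\tilde x,\tilde\theta,z)|$ and $\psi=|\phi|+|\dot v^\circ|$. For $\varepsilon\le1$, (6) and (10) give
$$\begin{aligned}\dot{\tilde x}&=\Phi(\tilde x,p,\tilde\theta)+O(|z|+|\zeta|+|\varrho|),\\ \dot{\tilde\theta}&=\varepsilon\big(F_0(\tilde x,\tilde\theta)+O(|z|+|\zeta|)\big),\\ L_g\dot z&=-z/\varepsilon+O(Z+|\zeta|+|\varrho|+\psi).\end{aligned}$$
The last line uses $|\dot y^r|\le c(|\dot v|+|\dot\theta|)$ and $|p|\le\bar g|\tilde v|$.

Consider the storage function
$$W=\tfrac12|\tilde\theta|^2+\varepsilon U(\tilde x,\tilde\theta)+\tfrac\varepsilon2z^\top L_gz .$$
For small $\varepsilon$,
$$c^{-1}\big(|\tilde\theta|^2+\varepsilon Z^2\big)\le W\le cZ^2.\tag{16}$$
By (11) and $|\dot\varepsilon|\le\varepsilon^2$,
$$\frac{\dot W}{\varepsilon}\le-c_0\big(|\tilde x|^2+|\tilde\theta|^2\big)-\frac{|z|^2}{\varepsilon}+c|z|(Z+\psi)+cZ(|\zeta|+|\varrho|)+c\varepsilon Z^2 .$$
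The third term is at most $|z|^2/(2\varepsilon)+c\varepsilon(Z^2+\psi^2)$. In the fourth, use $|v|\le|v^\circ|+Z$ and Young's inequality. It follows that there are $\varepsilon_0,c_1>0$ such that, whenever $\varepsilon\le\varepsilon_0$ and $|\hat G_l|\le\varepsilon_0$, both (16) and
$$\dot W\le\varepsilon(-c_1Z^2+c\,d)\tag{17}$$
hold, where
$$d=|\zeta|^2+\varepsilon\psi^2+|\hat I_l|^2+|\hat P_l|^2+|\hat G_l|^2|v^\circ|^2 .$$
Almost surely, these conditions hold from some time $t_0$ on.

*Scheduled gain.* Here $\zeta(t)=(1+t)^{-1}\int_0^t\phi\to0$ by the ergodic theorem. Since $\psi^2$ and $|v^\circ|^2$ have finite time averages, $\int_0^Td=o(T)$. By (16) and (17), for some $s>0$,
$$\tfrac{d}{dt}\big((1+t)^sW\big)\le c(1+t)^{s-1}d,$$
and integration by parts gives $W\to0$. Multiplying (17) by $1+t$ and integrating,
$$c_1\int_{t_0}^TZ^2\le(1+t_0)W(t_0)+\int_{t_0}^T(W+c\,d)=o(T).$$
Since $|y-y^\circ|\le c(Z+|\zeta|)$, this proves (15) with $r=0$. The goals then follow from (12).

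*Constant gain.* Now $\zeta$ differs by an exponentially decaying term from the stationary ergodic process
$$\zeta_\varepsilon(t)=\varepsilon\int_{-\infty}^te^{-\varepsilon(t-\tau)}\phi(\tau)\,d\tau.$$
Hence $\langle d\rangle\to r^2:=\mathbb E|\zeta_\varepsilon|^2+\varepsilon\,\mathbb E\psi^2$. By the mean ergodic theorem, $r\to0$ as $\varepsilon\to0$. Integrating (17) gives (15) and $W(T)=O(T)$. Also $|\zeta(T)|^2\le\varepsilon\int_0^T|\phi|^2=O(T)$, so $\theta(T)/T\to0$. Since $\dot\xi=-\varepsilon N^\top y$ and $\mathbf e^\top\dot\omega=-\varepsilon\,\mathbf e^\top(v-v^*)$, both goals hold.

If $\ell^\circ$ is constant, so is $x^\circ$. Then $\phi$, $\psi$ and $\zeta$ vanish and $d\to0$, so (16) and (17) give $Z\to0$. ∎

We can now state the main result.

**Theorem 2 (Prophet inequality).** *Let Assumptions 1 and 2 hold. With the scheduled gain, almost surely and for every initial state, the solution of (2), (9) is admissible and*
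$$J^\star\le\lim_{T\to\infty}J_T\le\gamma J^\star .$$
*For every $\gamma'>\gamma$, all sufficiently small constant gains give admissible solutions with $\limsup J_T\le\gamma'J^\star$ almost surely. The required size of the constant gain may depend on the network and on the law of the load.*

*Proof.* Since $\sqrt{J_T}$ is a seminorm of $(v,y)$, (15) gives
$$\limsup_{T\to\infty}\big|\sqrt{J_T}-\sqrt{J^\circ}\big|\le c\,r.$$
Together with Lemma 5, this proves the first claim, and the second one when $J^\circ>0$. If $J^\circ=0$, then $v^\circ$ is constant, so $\phi$, $\psi$ and $r$ vanish and $J_T\to0$. ∎

The result tolerates persistent departures from Assumption 1.

**Corollary 1 (Nonstationary or unbounded I and P loads).** *Let Assumptions 1 and 2 hold, except that $\hat I_l$ and $\hat P_l$ only satisfy $\limsup\langle|\hat I_l|^2+|\hat P_l|^2\rangle\le\Delta^2<\infty$ almost surely. For a constant gain $\varepsilon\le\varepsilon_0$, Goals 1 and 2 still hold almost surely, and*
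$$\limsup_{T\to\infty}\sqrt{J_T}\le\sqrt{\gamma J^\star}+c\big(\Delta+r(\varepsilon)\big).$$

*Proof.* Inequality (17) is unchanged, and now $\limsup\langle d\rangle\le r^2+\Delta^2$. The goals follow as before, and $\limsup\sqrt{J_T}\le\sqrt{J^\circ}+c(r+\Delta)$.

In Lemma 5 we now have $\langle|\varrho'|^2\rangle^{1/2}\le c\Delta+o(X)$. The right side of (13) therefore loses at most $c\Delta\big(|\langle\tilde v\rangle|+\sqrt{J_T'}+\sqrt{J^\circ}\big)$. The first of these terms is absorbed by Young's inequality, and (14) gives
$$J^\circ/\gamma\le J^\star+c\Delta\big(\Delta+\sqrt{J^\star}+\sqrt{J^\circ}\big).$$
Completing squares yields $\sqrt{J^\circ}\le\sqrt{\gamma J^\star}+c\Delta$. ∎

For instance, if $P_l$ is an Ornstein–Uhlenbeck process, one can take $P_l^\circ$ to be its truncation to the rated range. Then $\Delta^2=\mathbb E|P_l-P_l^\circ|^2$ is a Gaussian tail.

**Remark 2 (The cut-off).** Suppose that the load stays uniformly close to a constant $\ell^*$ that satisfies Assumption 1 and whose equilibrium voltages exceed $V_c$. For a constant gain $\varepsilon\le\varepsilon_0$, (17) with $\ell^\circ=\ell^*$ gives $\dot W\le-\varepsilon W/c+O(|\ell-\ell^*|^2)$. Solutions starting near the equilibrium then never reach $V_c$, so they also solve the ZIP model without cut-off.

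### 4.5 Optimality among causal controllers

Let $\bar V=\mathbb 1^\top Q^{-1}V^*/\mathbb 1^\top Q^{-1}\mathbb 1$ and
$$\kappa=\frac{\big(\sum_iq_i^{-1}\big)^{1/2}\big(\sum_iq_iC_{gi}^2\big)^{1/2}}{\sum_iC_{gi}}\ge1 .$$
Equality holds exactly when $C_{gi}$ is proportional to $1/q_i$. With $\bar c=\mathbf e^\top C\mathbf e$, we have $|C\mathbf e|=\kappa\bar c$.

**Theorem 3 (Lower bound).** *Let Assumption 2 hold. Fix $G_0\in\mathbb R$ and $P_0\ge0$ with $P_0/V_c^2-G_0\le\nu$. Set $\nu_0=P_0/\bar V^2-G_0$ and $\beta_0=\sqrt{\alpha^2+\nu_0^2}$, and let*
$$0<\gamma'<1+\frac{\alpha^2}{(\kappa\beta_0-\nu_0)^2}.$$
*There is a load satisfying Assumption 1, with $G_{li}=G_0/q_i$, $P_{li}=P_0/q_i$ and stationary Gaussian $I_l$, such that $0<J^\star<\infty$ almost surely and every causal control satisfies*
$$\liminf_{T\to\infty}J_T\ge\gamma'J^\star$$
*almost surely on the event that it is admissible. If $\kappa=1$, then $I_l$ is a fixed vector times a scalar Ornstein–Uhlenbeck process.*

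*Proof.* Write $f(t,v)=f_0(v)+\mathbf d(t)$, where $\mathbf d=Q^{1/2}I_l$ is to be chosen. Both $\bar v=\bar VQ^{-1/2}\mathbb 1$ and $\bar y=f_0(\bar v)$ are multiples of $\mathbf e$. Let $a=v-\bar v$ and $b=y-\bar y$. Since $f_0$ is Lipschitz, and smooth near $\bar v$,
$$f_0(v)=\bar y-\nu_0a+\mathcal R(a),\qquad|\mathcal R(a)|\le c|a|^2 .$$
Thus (6) becomes
$$C\dot a=b+BI+\nu_0a-\mathcal R(a)-\mathbf d,\qquad L\dot I=-B^\top a-RI,\tag{18}$$
and the goals read $\langle b\rangle_\perp\to0$ and $\mathbf e^\top\langle a\rangle\to0$.

Let $\|(a,b)\|^2=|b|^2+\alpha^2|a|^2$. The linear functionals $l_1=\mathbf e^\top Ca$ and $l_2=\mathbf e^\top(b+\nu_0a)$ have dual norms $\kappa\bar c/\alpha$ and $\beta_0/\alpha$, and inner product $\nu_0\bar c/\alpha^2$. The largest eigenvalue of the form $-2l_1l_2$ is the product of the norms minus the inner product. With $\vartheta=\kappa\beta_0-\nu_0>0$ and $\Lambda=\bar c\vartheta/\alpha^2$, we therefore have
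$$-2l_1l_2\le\Lambda\|(a,b)\|^2,\tag{19}$$
with equality on a line through the origin. Below, $\sigma\in(0,1]$ is a small parameter, and $c$ depends neither on $\sigma$ nor on the control.

*Step 1: the load and the prophet.* Let $s=(\Lambda+\bar c/\vartheta)^{-1}$. Let $(a_-,b_-)$ be the point of that line where $l_1=-s\Lambda$, and let $\lambda_-=-l_2/l_1>0$ at this point. Set
$$a_+=(s/\vartheta)\mathbf e,\qquad\lambda_+=\beta_0/(\kappa\bar c),\qquad b_+=(\lambda_+C-\nu_0\mathbb I)a_+ .$$
Direct substitution gives $\mathbf e^\top C(a_+-a_-)=1$ and
$$\frac{\|(a_-,b_-)\|^2}{2\lambda_-}+\frac{\|(a_+,b_+)\|^2}{2\lambda_+}=s^2\Lambda+s^2\bar c/\vartheta=s .$$

Let $\delta$ be the stationary solution of $d\delta=-\sigma^{-1}\delta\,dt+dw$, where $w$ is a standard Brownian motion. Define
$$\varphi_-(t)=\int_{-\infty}^te^{-\lambda_-(t-\tau)}\delta(\tau)\,d\tau,\qquad\varphi_+(t)=\int_t^\infty e^{-\lambda_+(\tau-t)}\delta(\tau)\,d\tau .$$
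The covariance of $\delta$ is $\frac\sigma2e^{-|t|/\sigma}$. Hence $\mathbb E\varphi_\pm^2\le\sigma^2/(2\lambda_\pm)$ and $|\mathbb E\varphi_+\varphi_-|\le\sigma^3/2$.

Put $a'=a_+\varphi_++a_-\varphi_-$. Let $I'$ be the stationary solution of the line equation driven by $a'$. Since $B^\top a_+=0$, it depends only on the past of $\delta$. Let $\bar{\mathcal R}=(\mathbb E\mathcal R(a'))_\perp$, so that $|\bar{\mathcal R}|\le c\sigma^2$. We choose
$$\mathbf d=C(a_+-a_-)\delta+(b_-+\nu_0a_-+\lambda_-Ca_-)\varphi_-+BI'-\bar{\mathcal R}.$$
This process is stationary, ergodic and Gaussian. It is a causal function of $\delta$, and $\mathbf e^\top\mathbf d=\delta$. Hence $w$ is a Brownian motion for the filtration of Definition 2. If $\kappa=1$, then $C=\bar c\,\mathbb I$ and all of $a_\pm$, $b_\pm$, $\mathcal R(a')$ are multiples of $\mathbf e$, so $\mathbf d=\delta\mathbf e$.

The pair $(a',I')$ solves (18) with the current
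$$b'=b_+\varphi_++b_-\varphi_-+\mathcal R(a')-\bar{\mathcal R}.$$
This current is locally Lipschitz, so a locally bounded input $u$ produces it. Since $\mathbb Ea'=0$ and $(\mathbb Eb')_\perp=0$, the solution is admissible. Using $\mathbb E|\mathcal R(a')|^2\le c\sigma^4$, we obtain
$$J^\star\le s\sigma^2+c\sigma^3.\tag{20}$$

*Step 2: the means of an admissible solution.* We will show that causal admissible solutions satisfy
$$\liminf_{T\to\infty} J_T\ge\sigma^2/\Lambda-c\sigma^{5/2}.\tag{21}$$
It suffices to consider a sequence $T\to\infty$ along which $J_T\le\sigma^2/\Lambda$. By Lemma 5, the averages are bounded and the boundary terms vanish when (18) is averaged. Thus
$$\langle b\rangle=Y\langle a\rangle+\langle f_0(v)\rangle-\bar y-\bar{\mathcal R}+o(1).\tag{22}$$
The goals give $\langle a\rangle^\top\langle b\rangle\to0$. Also, $\langle f_0(v)\rangle$ differs from $f_0(\bar v+\langle a\rangle)$ by at most $c\sqrt{J_T}$. Multiplying (22) by $\langle a\rangle^\top$, we find
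$$(\lambda_2-\nu)|\langle a\rangle|^2\le c\sigma|\langle a\rangle|+o(1).$$
Hence $\langle|a|^2\rangle\le c\sigma^2+o(1)$, and (22) improves to
$$\langle b\rangle=(Y-\nu_0\mathbb I)\langle a\rangle+O(\sigma^2)+o(1).$$
Since $\nu_0\le\nu<\lambda_2$, the goals now imply $|\langle a\rangle|+|\langle b\rangle|\le c\sigma^2+o(1)$. Therefore
$$H_T:=\big\langle\|(a,b)\|^2\big\rangle\le J_T+c\sigma^4+o(1).\tag{23}$$

*Step 3: the cost of causality.* For a causal control, the process $\Xi=l_1-\sigma\delta$ is adapted, and by (18)
$$d\Xi=\big(l_2-\mathbf e^\top\mathcal R(a)\big)dt-\sigma\,dw .$$
Take $\Psi(\Xi)=-\frac\sigma2e^{-\Xi^2/\sigma}$. This function is bounded, and
$$\Psi'=\Xi e^{-\Xi^2/\sigma},\qquad|\Psi'|\le\sqrt\sigma,\qquad\Psi''\ge1-3\Xi^2/\sigma.$$
In Itô's formula for $\Psi(\Xi)$, the martingale has a bounded integrand and is therefore $o(T)$ almost surely. Hence
$$\sigma^2\langle\Psi''\rangle=-2\big\langle\Psi'\,(l_2-\mathbf e^\top\mathcal R(a))\big\rangle+o(1).$$
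Now $\Psi'$ equals $l_1-\sigma\delta$ times a factor in $(0,1]$, and $\langle(\sigma\delta)^2\rangle\to\sigma^3/2$. By (19) and the Cauchy–Schwarz inequality,
$$\sigma^2-c\sigma(H_T+\sigma^3)\le\Lambda H_T+c\sigma^{3/2}\sqrt{H_T}+c\sqrt\sigma\,H_T+o(1).$$
With (23) and $J_T\le\sigma^2/\Lambda$, this proves (21).

As $\sigma\to0$, the ratio of the bounds in (21) and (20) tends to $1/(s\Lambda)=1+\alpha^2/\vartheta^2$. This proves the claimed inequality for small $\sigma$. Finally, (21) applies to the causal controller (9), so Theorem 2 gives $J^\star>0$. ∎

**Remark 3 (Sharpness).** The choice $P_0=0$, $G_0=-\nu$ gives $\nu_0=\nu$. On any network satisfying Assumption 2, the best factor $\Gamma$ that causal control can guarantee under Assumption 1 therefore satisfies
$$1+\frac{\alpha^2}{(\kappa\beta-\nu)^2}\le\Gamma\le1+\frac{\alpha^2}{(\beta-\nu)^2}.$$
If $\kappa=1$, then $\Gamma=\gamma$, whatever the graph and the line parameters. For $\nu\le0$ the extremal load is an ordinary ZI load. For $\nu>0$, a negative conductance can be avoided by taking $G_0=0$ and $P_0=\nu V_c^2$, in which case $\nu_0\to\nu$ as $V_c\to\bar V$.

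## 5. CASE STUDY

We evaluate the bounds in closed form for a ring of four identical DGUs. Let $q_i=1$, $V_i^*=380$ V and $V_c=300$ V, and let each line have resistance $70$ mΩ. Suppose that $G_{li}\ge0$ and $0\le P_{li}\le18$ kW, and choose $\alpha=2$ S.

Then $\nu=0.2$ S and $\lambda_2\approx28.6$ S, so Assumption 2 holds with a wide margin, even with no Z load. For comparison, the passivity region of Silani et al. (2020) requires about $0.25$ S of load conductance per node at this power.

Formula (5) gives $k\approx2.21$ S and $\gamma\approx2.221$. Theorem 3 with $G_0=0$ and $P_0=18$ kW gives a lower bound of about $2.133$. Thus no forecast can reduce the long-run value of $\sqrt{J_T}$ by more than a third relative to (9) with the scheduled gain. On these loads, no causal design can improve the guaranteed factor by more than about 4%.

## 6. CONCLUSIONS

For DC networks with persistent ergodic ZIP loads that are current-limited at low voltage, we have shown under a connectivity condition that a linear distributed controller achieves current sharing and average voltage regulation in the mean, globally and almost surely. Its fluctuations are within an explicit factor of the clairvoyant optimum. The factor does not depend on the size of the network, and for proportionally sized converters no causal controller can guarantee a smaller one.

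The results concern long-run variances and do not cover input saturation or hard voltage limits. These constraints, buses without generation, and the exact value of $\Gamma$ for $\kappa>1$ are left for future research.

## REFERENCES

Andreasson, M., Tegling, E., Sandberg, H., and Johansson, K.H. (2017). Performance and scalability of voltage controllers in multi-terminal HVDC networks. *American Control Conference*. arXiv:1609.06248.

Caraballo, T., Kloeden, P.E., and Schmalfuß, B. (2004). Exponentially stable stationary solutions for stochastic evolution equations and their perturbation. *Applied Mathematics and Optimization*, 50.

De Persis, C., Weitenberg, E., and Dörfler, F. (2018). A power consensus algorithm for DC microgrids. *Automatica*, 89.

Ferguson, J., Cucuzzella, M., and Scherpen, J.M.A. (2021). Exponential stability and local ISS for DC networks. *IEEE Control Systems Letters*, 5(3).

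Glover, K. and McFarlane, D. (1989). Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty. *IEEE Transactions on Automatic Control*, 34(8).

Goel, G. and Hassibi, B. (2021). Competitive control. arXiv:2107.13657.

Krengel, U. and Sucheston, L. (1978). On semiamarts, amarts, and processes with finite value. In *Probability on Banach Spaces*. Dekker.

Kushner, H.J. and Yin, G.G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.

Minty, G.J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29.

Najafirad, M.J. and Welikala, S. (2026). Dissipativity-based distributed control and communication topology co-design for nonlinear DC microgrids. arXiv:2603.27427.

Pates, R. (2022). Passive and reciprocal networks: from simple models to simple optimal controllers. arXiv:2201.12228.

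Sabag, O., Lale, S., and Hassibi, B. (2022). Optimal competitive-ratio control. arXiv:2206.01782.

Silani, A., Cucuzzella, M., Scherpen, J.M.A., and Yazdanpanah, M.J. (2020). Passivity properties for regulation of DC networks with stochastic load demand. arXiv:2010.12791.

Silani, A., Cucuzzella, M., Scherpen, J.M.A., and Yazdanpanah, M.J. (2022). Robust output regulation for voltage control in DC networks with time-varying loads. *Automatica*, 135.

Skaga, C., Sadabadi, M.S., and Bergna-Diaz, G. (2026). DC microgrids with nested nonlinear distributed control: scalable large-signal stability and voltage containment. arXiv:2602.14725.

Strehle, F., Pfeifer, M., Malan, A.J., Krebs, S., and Hohmann, S. (2020). A scalable port-Hamiltonian approach to plug-and-play voltage stabilization in DC microgrids. *IEEE Conference on Control Technology and Applications*.

Trip, S., Cucuzzella, M., Cheng, X., and Scherpen, J.M.A. (2019). Distributed averaging control for voltage regulation and current sharing in DC microgrids. *IEEE Control Systems Letters*, 3(1).

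Tucci, M., Meng, L., Guerrero, J.M., and Ferrari-Trecate, G. (2018). Stable current sharing and voltage balancing in DC microgrids: a consensus-based secondary control layer. *Automatica*, 95.
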